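# Asymptotically Efficient Difference-Based Estimators in Multiple Linear Models with Many Parameters and Small Leverages

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a Theil-Sen type estimator of the slopes in a multiple linear model with p deterministic covariates and i.i.d. errors whose law F is unknown and need not be symmetric. Let h be the largest leverage of the centered design, and let p vary with the sample size n. If h → 0 and F has a finite fourth moment, every contrast of the estimator is asymptotically normal and attains the Cramér-Rao bound for known F. For designs with comparable leverages, this covers the whole range p = o(n). The condition h → 0 is necessary, for every design sequence, for a regression equivariant estimator to have this property. If in addition h log p is bounded, the same estimator is efficient with no assumption on F. Balanced one-way layouts show that this second condition cannot be weakened. The estimator is exactly unbiased whenever F has a mean.

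*AMS subject classification:* primary 62G05; secondary 62G20, 62J05.

*Key words:* Adaptive estimation, asymmetric errors, efficiency, Kadison-Singer problem, leverage, Theil-Sen estimator.

## 1 Introduction

The estimator of Theil (1950) and Sen (1968) is built from pairwise differences, so it needs neither moments nor symmetry of the errors. Zhou and Serfling (2008) and Wang, Dang, Peng and Zhang (2009) extended it to several covariates. Li, Peng and Tan (2009) gave an affine equivariant version and proved its asymptotic normality for deterministic covariates and fixed p. They assume symmetric errors unless the differences are taken over non-overlapping pairs. They also argue that, under normal errors, the efficiency relative to least squares tends to one when p → ∞ after n → ∞. This raises a general question. For which designs, with p growing with n, can one estimator be efficient for every contrast without knowledge or symmetry of the error law?

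The benchmark is due to Huber (1973). For non-normal errors with finite variance, all least squares contrasts are asymptotically normal if and only if the largest leverage h tends to zero. Least squares, however, is efficient only for normal errors. Estimators that attain the Cramér-Rao bound for an unknown law were given by Beran (1974) and Stone (1975) for location, and by Bickel (1982) and Koul and Susarla (1983) for regression with fixed p.

When p grows, nonlinear estimators acquire a bias under asymmetric errors. The expansions of M-estimators by Portnoy (1985) and Mammen (1989) require $p=o(n^{2/3})$ even for balanced designs, and Mammen's contains this bias. Lei, Bickel and El Karoui (2018) let p be proportional to n, under further conditions on the design and the errors, but they center the estimator at its expectation. For Z-estimators with a given estimating function, the jackknife reaches dimensions of about $n^{2/3}$ (Lin, Su, Mou, Ding and Wainwright, 2024). In certain parametric models, the iterated bootstrap reaches $n^{a}$ for any fixed $a<1$ (Koltchinskii, 2022). Pensia, Jog and Loh (2020) and d'Orsi, Novikov and Steurer (2021) allow heavy tails and nearly linear dimension, but they bound the norm of the whole error vector. We know of no earlier adaptive estimator of contrasts under Huber's condition.

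We show that **Huber's condition h → 0 is necessary and sufficient for efficient equivariant estimation of all contrasts under all error laws with four moments**. If h log p is also bounded, our estimator is efficient under every error law. Among balanced one-way layouts, these two conditions are again necessary.

The main new device removes the bias exactly. For each pair of observations, we fit the midpoint of the pair with one preliminary estimator and the half-difference with a second, independent one. The second is computed from non-overlapping differences, so its error is symmetric whatever F is. The conditional bias of the resulting score is an odd function of that error, even though the score function is not odd. A Poincaré inequality then shows that its fluctuation is negligible.

The other ingredients have earlier sources. Non-overlapping differences go back to Theil and are used by Li, Peng and Tan. Pensia, Jog and Loh combine them with Huber regression. Sample splitting follows Bickel (1982) and Schick (1986). Our score estimate follows the Fourier approach of Beran (1974) and the criterion of Cox (1985). Poincaré inequalities were applied to M-estimators by Lei, Bickel and El Karoui. Under h → 0 alone a random split can be singular, so we split the design using the theorem of Marcus, Spielman and Srivastava (2015). The selection step resembles that of Bownik and Londner (2019).

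Section 2 defines the estimator and gives its finite-sample properties. Section 3 states the main theorem. Section 4 treats efficiency and the necessity of the conditions. Section 5 contains the proofs.

## 2 The Estimator and Its Existence, Equivariance and Unbiasedness

Consider the model

$$y_i=\alpha+x_i^\top\beta+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where the $x_i\in\mathbb R^p$ are deterministic and the $\varepsilon_i$ are i.i.d. with law F. The intercept is a nuisance parameter, so we center the covariates: $\sum_i x_i=0$. Assume that $S=\sum_i x_ix_i^\top$ is invertible, and put

$$h=\max_i x_i^\top S^{-1}x_i,\qquad \sigma_n(c)=(c^\top S^{-1}c)^{1/2}.$$

Thus $nh$ is the largest squared Mahalanobis distance of a design point from the centroid, and $h\ge p/n$. An estimator is *regression equivariant* if adding $\alpha'+x_i^\top b$ to each $y_i$ adds $b$ to the estimator. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\preceq$ for the positive semidefinite order.

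**Splitting the Design.** For a set $A_r$ of indices, let $\bar x_r$ be the mean of its covariates and let $S_r=\sum_{i\in A_r}(x_i-\bar x_r)(x_i-\bar x_r)^\top$.

**Lemma 1.** *There are absolute constants $h_0,c_0,C_0>0$, with $C_0\sqrt{h_0}\le1/12$ and $h_0\le e^{-3}$, such that the following holds when $h\le h_0$. There are a partition $A_1,A_2,A_3$ of $\{1,\dots,n\}$ and sets $K_r$ of disjoint pairs from $A_r$ such that, for $r=1,2,3$,*

$$(\tfrac13-C_0\sqrt h)S\preceq S_r\preceq(\tfrac13+C_0\sqrt h)S, \tag{2}$$

$$c_0S\preceq\sum_{(i,j)\in K_r}(x_i-x_j)(x_i-x_j)^\top\preceq S. \tag{3}$$

If $h>h_0$, let $\hat\beta_n$ be the least squares estimator. Otherwise take the first such split in a fixed ordering, put $k=\lfloor\log(1/h)\rfloor$, and proceed as follows.

**Difference-Based Preliminary Estimators.** Let $\psi$ be the odd function with $\psi(t)=t$ on $[0,2]$ and $\psi(t)=2+\tanh(t-2)$ for $t\ge2$. It is twice continuously differentiable, with $|\psi|\le3$, $0<\psi'\le1$ and $|\psi''|\le1$. Put

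$$\psi_n(t)=\begin{cases}k\,\psi(t/k)&\text{if } h\log(2p)\le(\log k)^{1/3}\quad\text{(the bounded case)},\\ t&\text{otherwise}\quad\text{(the linear case)}.\end{cases}$$

Let $b_r$ solve

$$\sum_{(i,j)\in K_r}(x_i-x_j)\,\psi_n\big(y_i-y_j-(x_i-x_j)^\top b\big)=0. \tag{4}$$

By (3), this is the gradient equation of a strictly convex, coercive function. Hence $b_r$ exists and is unique.

**The Score.** Enumerate the positive rationals as $\omega_1,\omega_2,\dots$ with $\omega_l\le l$, and let

$$\Phi(t)=(\cos\omega_lt,\ \sin\omega_lt)_{l\le k}\in\mathbb R^{2k}.$$

For a law G on the line, define

$$\gamma_G=\mathbb E_G\Phi',\quad \theta_G=(\mathrm{Cov}_G\Phi+k^{-1}I_{2k})^{-1}\gamma_G,\quad \lambda_G=\max(\theta_G^\top\gamma_G,\,k^{-1}),\quad \varphi_G=\frac{\theta_G^\top\Phi}{\lambda_G}.$$

Since $|\Phi^{(j)}|\le k^{j+1/2}$, every G satisfies

$$\|\varphi_G\|_\infty,\ \|\varphi_G'\|_\infty,\ \|\varphi_G''\|_\infty\le k^6. \tag{5}$$

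Write $\hat\varphi_r$ and $\hat\lambda_r$ for $\varphi_G$ and $\lambda_G$ when G is the empirical law of the residuals $y_i-x_i^\top b_r$, $i\in A_r$.

**The Estimator.** For $i,j\in A_3$, put

$$r_{ij}=y_i-\tfrac12(x_i+x_j)^\top b_1-\tfrac12(x_i-x_j)^\top b_2,$$

and define

$$\hat\beta_{123}=b_2+\frac1{|A_3|}\,S_3^{-1}\sum_{i,j\in A_3}(x_i-x_j)\,\hat\varphi_1(r_{ij}). \tag{6}$$

Permuting the roles of the three sets cyclically, let

$$\hat\beta_n=\tfrac13(\hat\beta_{123}+\hat\beta_{231}+\hat\beta_{312}).$$

An unordered pair contributes $(x_i-x_j)\{\hat\varphi_1(r_{ij})-\hat\varphi_1(r_{ji})\}$ to the sum in (6). The difference $r_{ij}-r_{ji}=y_i-y_j-(x_i-x_j)^\top b_2$ is the pairwise residual whose sign enters the Theil-Sen estimating equation. Estimator (6) also uses the level $r_{ij}+r_{ji}$ of the pair, which does not involve $b_2$.

**Theorem 1.** *For every design with S invertible, $\hat\beta_n$ is regression equivariant and affine equivariant in the covariates. If $\mathbb E|\varepsilon_1|<\infty$, then $\mathbb E\hat\beta_n=\beta$.*

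**Remark 1.** Lemma 1 is an existence statement with very conservative constants, and we give no fast algorithm for finding the split. We claim neither scale equivariance nor a high breakdown point for $\hat\beta_n$.

## 3 Asymptotic Normality

From now on p, the design, $\alpha$ and $\beta$ may depend on n, while F is fixed. If F has an absolutely continuous density f, let $I(F)=\int (f')^2/f$. Otherwise let $I(F)=\infty$. We read $\mathcal N(0,1/\infty)$ as the point mass at zero.

**Assumption 1.** $h\to0$.

**Assumption 2.** *At least one of the following holds: (i) $\mathbb E\varepsilon_1^4<\infty$; (ii) $h\log(2p)=O(1)$.*

The estimator does not use any knowledge of which alternative holds.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Let $c=c_n\in\mathbb R^p$ be any sequence of nonzero vectors, and put $w_i=c^\top S_r^{-1}(x_i-\bar x_r)/\{3\sigma_n(c)\}$ for $i\in A_r$. Then*

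$$\frac{c^\top(\hat\beta_n-\beta)}{\sigma_n(c)}=\sum_{i=1}^n w_i\,\varphi_F(\varepsilon_i)+o_P(1), \tag{7}$$

*and*

$$\frac{c^\top(\hat\beta_n-\beta)}{\sigma_n(c)}\Longrightarrow\mathcal N\Big(0,\frac1{I(F)}\Big). \tag{8}$$

*Moreover, $\hat\lambda_1\to I(F)$ in probability.*

**Remark 2.** When $I(F)<\infty$, the theorem shows that $\sigma_n(c)\hat\lambda_1^{-1/2}$ is a valid standard error. When $I(F)=\infty$, for instance when F has an atom, the error is of smaller order than $\sigma_n(c)$. This parallels the super-efficiency found by Peng, Wang and Wang (2008) for one covariate.

**Remark 3.** Suppose $h=O(p/n)$. Then Theorem 2 applies to laws with four moments whenever $p=o(n)$. It applies to all laws whenever, in addition, $p\log p=O(n)$.

**Remark 4.** The following heuristic, which is not used in the proofs, explains the need for exact cancellation. The usual one-step estimator has a standardized bias proportional to $\sum_iw_ih_i$, where the $h_i$ are the leverages. In a one-way layout with two group sizes, this can be of order $\sqrt{ph}$. Removing m terms of the bias expansion leaves a term of order $\sqrt p\,h^{m+1/2}$. No fixed m suffices when, say, $h=1/\log p$.

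## 4 Efficiency Consideration

Suppose $I(F)<\infty$ and $h\to0$. The submodel $\beta+tS^{-1}c/\sigma_n(c)$, $t\in\mathbb R$, is locally asymptotically normal with information $I(F)$ (Hájek and Šidák, 1967, Chapter VI). By the convolution theorem (Hájek, 1970), the limit in (8) is the best possible for a regular estimator, even one that knows F.

For errors with finite variance, the efficiency of $\hat\beta_n$ relative to least squares under Assumptions 1 and 2 is therefore $\mathrm{Var}(\varepsilon_1)I(F)$. It equals one for normal errors and exceeds one for every other nondegenerate law. The values in Table 1 hold for every contrast under Assumption 1 alone.

Table 1

| F | normal | logistic | $t_5$ | Gumbel | Laplace | gamma(3) | exponential |
|---|---|---|---|---|---|---|---|
| ARE | 1 | 1.097 | 1.25 | 1.645 | 2 | 3 | ∞ |

We next show that the design conditions are needed. The estimators in the following theorem may depend on F.

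**Theorem 3.**

*Case 1. Let F be the standard Laplace law and let the design sequence be arbitrary. If some regression equivariant estimator satisfies (8) for every sequence $c_n$, then $h\to0$.*

*Case 2. Consider any sequence of balanced one-way layouts for which $h\log(2p)$ is unbounded. There are a symmetric law F with $I(F)\le1$, contrasts $c_n$ and a subsequence along which every regression equivariant estimator $\tilde\beta_n$ satisfies*

$$|c_n^\top(\tilde\beta_n-\beta)|/\sigma_n(c_n)\to\infty\quad\text{in probability}.$$

Theorems 2 and 3 together give the following characterization.

**Corollary 1.** *For any design sequence, a regression equivariant estimator satisfying (8) for all $c_n$ and all F with a finite fourth moment exists if and only if $h\to0$. For balanced one-way layouts, such an estimator satisfying (8) for all $c_n$ and all F exists if and only if $h\to0$ and $h\log(2p)=O(1)$.*

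**Remark 5.** By Case 2, some tail condition is needed when only $h\to0$ is assumed. We do not know the weakest one.

## 5 Proofs

We use the following published results.

**(T1)** (Marcus, Spielman and Srivastava, 2015, Theorem 1.4.) Let $v_i$ be independent, finitely supported random vectors with $\sum\mathbb Ev_iv_i^\top=I$ and $\mathbb E|v_i|^2\le\epsilon$. Then $\|\sum v_iv_i^\top\|\le(1+\sqrt\epsilon)^2$ with positive probability. By their Corollary 1.5, deterministic vectors satisfying these hypotheses can be partitioned into three sets, each with $\|\sum v_iv_i^\top\|\le(3^{-1/2}+\sqrt\epsilon)^2$.

**(T2)** (Tropp, 2012, Theorem 1.1.) Let $Y_j$ be independent positive semidefinite $p\times p$ matrices with $\|Y_j\|\le R$ and $\|\sum\mathbb EY_j\|\le\mu$. Then $\mathbb P(\|\sum Y_j\|\ge t)\le p(e\mu/t)^{t/R}$ for $t\ge\mu$.

**(T3)** (Boucheron, Lugosi and Massart, 2013, Theorems 3.1 and 5.3.) Let W be a square integrable function of independent variables, and let $W_j$ be any square integrable function of all but the j-th. Then $\mathrm{Var}\,W\le\sum_j\mathbb E(W-W_j)^2$.

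If W is a function of independent uniform signs, let $D_j$ be its change when the j-th sign is reversed. Then $\mathrm{Var}\,W\le\frac14\sum_j\mathbb ED_j^2$. If also $\sum_jD_j^2\le v$ everywhere, then $\mathbb P(|W-\mathbb EW|>t)\le2e^{-t^2/v}$.

**Proof of Lemma 1.** We may assume $S=I_p$. The vectors $(x_i,n^{-1/2})$ have outer products summing to $I_{p+1}$ and squared norms at most $2h$. Partition them by (T1). Each of the three partial sums is at most $\{\frac13+O(\sqrt h)\}I_{p+1}$. Since they add up to $I_{p+1}$, each is also at least $\{\frac13-O(\sqrt h)\}I_{p+1}$. Now (2) follows from

$$c^\top S_rc=\min_t\sum_{i\in A_r}(x_i^\top c+tn^{-1/2})^2.$$

For any disjoint pairs in $A_r$, the sum in (3) is at most $2S_r\preceq I_p$. It remains to find pairs satisfying the lower bound.

Fix r and let $N=|A_r|$. The vectors $\tilde x_i=S_r^{-1/2}(x_i-\bar x_r)$, $i\in A_r$, satisfy $\sum\tilde x_i=0$, $\sum\tilde x_i\tilde x_i^\top=I_p$ and $|\tilde x_i|^2\le16h$. In particular $N\ge1/(16h)$.

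*Step 1: blocks of bounded size.* Let $M=\lfloor N/20000\rfloor$ and $m=N/M$. For small $h_0$ we have $20000\le m\le40000$ and $16h+1/m\le10^{-4}$. Assign each index i independently to a uniformly chosen block $l(i)\in\{1,\dots,M\}$. With $e_1,\dots,e_M$ the standard basis, the vectors $(\tilde x_i,m^{-1/2}e_{l(i)})$ satisfy the hypotheses of (T1). Hence some assignment has

$$\begin{pmatrix}I_p&Y\\Y^\top&\mathrm{diag}(n_l/m)\end{pmatrix}\preceq(1+\gamma)I_{p+M},\qquad\gamma=\tfrac1{40}.$$

Here $n_l$ is the size of block l, and Y has columns $m^{-1/2}t_l$, where $t_l$ is the sum of the $\tilde x_i$ in block l. It follows that $n_l\le(1+\gamma)m$ and $\|Y\|^2\le\gamma(1+\gamma)$. The latter says that $\sum t_lt_l^\top\preceq m\gamma(1+\gamma)I_p$.

Since the $n_l$ average to m, at most $2\gamma M$ blocks have fewer than $m/2$ members. Dissolve these blocks and spread their members evenly over the others. Each remaining block receives at most $2\gamma m+1$ new members, so its size lies between $m/2$ and $2m$. By the Cauchy-Schwarz inequality, the new block sums $t_l'$ satisfy

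$$\sum_lt_l't_l'^\top\preceq2\{m\gamma(1+\gamma)+2\gamma m+1\}I_p\preceq\tfrac m4I_p.$$

Summing over all unordered pairs that lie in a common block, we obtain

$$\sum(\tilde x_i-\tilde x_j)(\tilde x_i-\tilde x_j)^\top\succeq\tfrac m2I_p-\sum_lt_l't_l'^\top\succeq I_p.$$

*Step 2: at most one pair from each block.* List the differences within each block, and pad each list with zero vectors to length $2^{32}$. We halve all the lists 32 times.

Suppose the current vectors have outer products summing to $T\succeq3^{-32}I_p$. Group each list into couples, choose one vector at random from each couple, and multiply it by $\sqrt2\,T^{-1/2}$. These random vectors satisfy (T1) with $\epsilon=128\cdot3^{32}h$. For small $h_0$, some choice therefore has outer products (before the multiplication) summing to at most $\frac23T$. Discard the chosen vectors. Those that remain have outer products summing to at least $\frac13T$.

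After 32 rounds, each block retains a single vector. The nonzero ones come from disjoint pairs, and their outer products sum to at least $3^{-32}I_p$. This proves (3) with $c_0=3^{-32}/4$. □

**Proof of Theorem 1.** The claims are standard for least squares, so let $h\le h_0$. Adding $\alpha'+x_i^\top b$ to each $y_i$ adds b to each $b_r$ and $\alpha'$ to every residual. We have $\Phi(t+\alpha')=O\Phi(t)$ for an orthogonal matrix O, so $\hat\varphi_r$ is translated by $\alpha'$. Hence the sum in (6) is unchanged.

Replacing $x_i$ by $Ax_i$, with A invertible, leaves h, the split and all residuals unchanged. It multiplies both terms of (6) by $A^{-\top}$. This proves the equivariance.

The differences $\varepsilon_i-\varepsilon_j$, $(i,j)\in K_r$, are independent and symmetric, and $u_r=b_r-\beta$ is an odd function of them. So $u_r$ is symmetrically distributed. It is integrable when $\varepsilon_1$ is. This is clear in the linear case. In the bounded case the loss grows linearly at infinity, and integrability follows by comparing the criterion at $b_r$ with its value at $\beta$.

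Take $\alpha=0$. Then

$$r_{ij}=\varepsilon_i-t_{ij},\qquad t_{ij}=\tfrac12(x_i+x_j)^\top u_1+\tfrac12(x_i-x_j)^\top u_2. \tag{9}$$

Put $\Psi(t)=\int\hat\varphi_1(e-t)\,dF(e)$. Given the data in $A_1\cup A_2$, the sum in (6) has mean $\sum_{i,j}(x_i-x_j)\Psi(t_{ij})$. Replacing $u_2$ by $-u_2$ turns $t_{ij}$ into $t_{ji}$, and so reverses the sign of this bounded quantity. Since $u_2$ is symmetric and independent of $(u_1,\Psi)$, its expectation is zero. □

For the next three lemmas and the proof of Theorem 2, Assumptions 1 and 2 are in force and n is large. By equivariance we take $S=I_p$ and $\alpha=0$. Constants C may depend on F only. Note that $k\to\infty$ and $k^C\sqrt h\to0$ for every C. The linear case can occur infinitely often only if $\mathbb E\varepsilon_1^4<\infty$, so we assume this moment whenever we treat that case.

Fix r and number the pairs in $K_r$. Let $z_j$ and $\xi_j$ be the covariate difference and the error difference of the j-th pair. Then $|z_j|^2\le4h$ and $c_0I_p\preceq\sum z_jz_j^\top\preceq I_p$. Write $\xi_j=s_j|\xi_j|$, where the $s_j$ are independent uniform signs, independent of the magnitudes.

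**Lemma 2.** *There is a function $\tilde u_r$ of the $\xi_j$ such that $\mathbb P(\tilde u_r\ne u_r)\to0$ and*

$$\mathbb E(x^\top\tilde u_r)^2\le k^2|x|^2,\qquad x\in\mathbb R^p. \tag{10}$$

*In the linear case $\tilde u_r=u_r$. In the bounded case, for fixed magnitudes, $\tilde u_r$ is an odd function of the signs. Moreover, at every sign vector, its increments $\delta_j$ under reversal of $s_j$ satisfy $\sum_j\delta_j\delta_j^\top\preceq k^2I_p$.*

**Proof.** In the linear case $\mathrm{Cov}(u_r)\preceq c_0^{-1}\mathbb E\xi_1^2\,I_p$, which gives (10).

In the bounded case, put

$$m_j=|\xi_j|/k,\qquad \mu=\mathbb E\min(1,m_1^2)+1/k,\qquad L=\log(1/\mu),\qquad\eta=L^{-1/4}.$$

By dominated convergence, $L\to\infty$. We also have

$$h\log(2p)=o(\sqrt L). \tag{11}$$

Under Assumption 2(ii) this is immediate. Under 2(i) it follows from $L\ge\log k-C$ and $h\log(2p)\le(\log k)^{1/3}$.

Let $\mathcal G$ be the event that $\|\sum_j\min(1,m_j^2)z_jz_j^\top\|\le\eta^2$. It depends only on the magnitudes. By (T2) and (11),

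$$\mathbb P(\mathcal G^c)\le p(e\mu/\eta^2)^{\eta^2/(4h)}\le p\exp\{-\sqrt L/(8h)\}\to0.$$

Fix magnitudes in $\mathcal G$. Then $\sum_{m_j\le1}z_jz_j^\top\succeq\frac12c_0I_p$. Let $\chi_j(t)=t$ if $m_j\le1$, and let $\chi_j=\psi$ otherwise. By strong convexity, the equation

$$\sum_lz_l\,\chi_l(s_lm_l-z_l^\top w)=0 \tag{12}$$

has a unique solution $w=w(s)$, and this solution is odd in s.

Fix s. Put $\rho_l=s_lm_l-z_l^\top w$, and let $\Delta_j$ be the increment of w when $s_j$ is reversed. Subtracting the two versions of (12) gives

$$\sum_lz_l\{\chi_l(\rho_l)-\chi_l(\rho_l-z_l^\top\Delta_j)\}=d_jz_j,\qquad|d_j|\le6\min(1,m_j). \tag{13}$$

Here $d_j$ is a difference of two values of $\chi_j$ at points $2m_j$ apart. Taking the inner product of (13) with $\Delta_j$ gives $\frac12c_0|\Delta_j|^2\le6|z_j||\Delta_j|$. Hence $|\Delta_j|\le C\sqrt h$.

Let $A=\sum_l\chi_l'(\rho_l)z_lz_l^\top\succeq\frac12c_0I_p$. This matrix does not depend on j. Taylor's formula in (13) yields

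$$A\Delta_j=d_jz_j+\sum_lq_{lj}z_l,\qquad|q_{lj}|\le(z_l^\top\Delta_j)^2. \tag{14}$$

Let $\Delta$ be the matrix with columns $\Delta_j$. The absolute column sums of $(q_{lj})$ are at most $\max_j|\Delta_j|^2\le Ch$. Its absolute row sums are at most $4h\|\Delta\|^2$. Schur's test therefore gives $\|(q_{lj})\|\le Ch\|\Delta\|$. The matrix with columns $d_jz_j$ has norm at most $6\eta$ on $\mathcal G$. So (14) gives

$$\|\Delta\|\le C\eta+Ch\|\Delta\|.$$

Since $h\to0$, it follows that $\|\Delta\|\le C\eta$ for every s.

Now $z_l^\top w$ has mean zero over the signs, so (T3) gives

$$\mathbb P_s(|z_l^\top w|>1)\le2\exp\Big\{-\frac1{C\eta^2|z_l|^2}\Big\}\le C'|z_l|^2\exp\Big\{-\frac{\sqrt L}{C'h}\Big\}.$$

For the last step, split the exponent in half and use $e^{-1/x}\le x$ on one half. Because $\sum_l|z_l|^2\le p$, (11) shows that $\max_l|z_l^\top w|\le1$ with probability tending to one, uniformly over magnitudes in $\mathcal G$.

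On that event, $|\rho_l|\le2$ whenever $m_l\le1$. Thus $\chi_l(\rho_l)=\psi(\rho_l)$ for all l, and $kw=u_r$ by uniqueness in (4). Set $\tilde u_r=kw$ on $\mathcal G$ and $\tilde u_r=0$ elsewhere. The bound on the increments holds because $\eta\to0$, and (10) follows from (T3). □

The next bound does not involve the dimension.

**Lemma 3.** *Let $\nu>0$. Let $a_e,v_e\in\mathbb R$ and $\zeta_e\in\mathbb R^p$ be finitely many constants with*

$$\nu\sum_ea_e^2\le8,\qquad\nu\sum_e\zeta_e\zeta_e^\top\preceq I_p,\qquad|\zeta_e|^2\le h.$$

*Let g be twice continuously differentiable, with $g'(0)=0$ and $|g''|\le B$. If $Q(u)=\nu\sum_ea_e\,g(v_e+\zeta_e^\top u)$ is an odd function of u, then*

$$\mathbb EQ(\tilde u_r)^2\le CB^2k^4\Big(h+\nu\sum_ea_e^2v_e^2\Big).$$

**Proof.** Write $u=\tilde u_r$. The hypotheses give $|\nabla Q(u)|^2\le B^2\nu\sum_ea_e^2(v_e+\zeta_e^\top u)^2$. By (10),

$$\mathbb E|\nabla Q(u)|^2\le2B^2\Big(\nu\sum_ea_e^2v_e^2+8k^2h\Big). \tag{15}$$

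The second derivative of Q in direction $\delta$ is everywhere bounded by $B\kappa(\delta)$, where $\kappa(\delta)=\nu\sum_e|a_e|(\zeta_e^\top\delta)^2$. The Cauchy-Schwarz inequality gives $\kappa(\delta)^2\le|\delta|^2\,\nu\sum_ea_e^2(\zeta_e^\top\delta)^2$. Therefore

$$\sum_j\delta_j\delta_j^\top\preceq k^2I_p\quad\text{implies}\quad\sum_j\kappa(\delta_j)^2\le8k^4h. \tag{16}$$

In the bounded case, $Q(u)$ is odd in the signs, so it has mean zero given the magnitudes. By Taylor's formula, Lemma 2 and (16),

$$\sum_j\{Q(u+\delta_j)-Q(u)\}^2\le2k^2|\nabla Q(u)|^2+4B^2k^4h.$$

The claim follows from (T3) and (15).

In the linear case, $u=\sum_j\xi_j\delta_j$ with $\delta_j=(\sum_l z_lz_l^\top)^{-1}z_j$. These vectors satisfy $\sum\delta_j\delta_j^\top\preceq c_0^{-1}I_p\preceq k^2I_p$, and $\mathbb EQ(u)=0$ by symmetry. Put $u^{(j)}=u-\xi_j\delta_j$, which is independent of $\xi_j$. Taylor's formula at $u^{(j)}$ gives

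$$\mathbb E\{Q(u)-Q(u^{(j)})\}^2\le2\,\mathbb E\xi_j^2\;\mathbb E\{\delta_j^\top\nabla Q(u^{(j)})\}^2+\tfrac12B^2\kappa(\delta_j)^2\,\mathbb E\xi_j^4.$$

Also $|\delta_j^\top\nabla Q(u^{(j)})-\delta_j^\top\nabla Q(u)|\le B|\xi_j|\kappa(\delta_j)$. Summing over j and using (T3) and (16), we get

$$\mathbb EQ(u)^2\le Ck^2\,\mathbb E|\nabla Q(u)|^2+CB^2k^4h.$$

Now apply (15). □

Call a sequence of random variables *negligible* if it is $O_P(k^C\sqrt h)$ for some C. A negligible sequence is $o_P(1)$, and it remains negligible when multiplied by a fixed power of k.

**Lemma 4.** *(a) As $k\to\infty$, we have $\lambda_F\to I(F)$ and $\mathrm{Var}\,\varphi_F(\varepsilon_1)\to1/I(F)$. For large k, $\mathbb E\varphi_F'(\varepsilon_1)=1$.*

*(b) The quantities $\hat\lambda_r-\lambda_F$, $\|\hat\varphi_r-\varphi_F\|_\infty$ and $\|\hat\varphi_r'-\varphi_F'\|_\infty$ are negligible.*

**Proof.** (a) Put $J(\ell)=2\mathbb E\ell'(\varepsilon_1)-\mathrm{Var}\,\ell(\varepsilon_1)$. Then

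$$\theta_F^\top\gamma_F=\max_\theta\{J(\theta^\top\Phi)-|\theta|^2/k\}.$$

As k increases, this increases to the supremum $J^*$ of J over trigonometric polynomials with rational frequencies.

If $I(F)<\infty$, integration by parts and the Cauchy-Schwarz inequality give

$$\{\mathbb E\ell'(\varepsilon_1)\}^2\le I(F)\,\mathrm{Var}\,\ell(\varepsilon_1) \tag{17}$$

for each such polynomial. Hence $J^*\le I(F)$.

Conversely, for every F, $I(F)$ is the supremum of $(\mathbb E\ell')^2/\mathbb E\ell^2$ over compactly supported $C^1$ functions with $\mathbb E\ell^2>0$ (Huber, 1981, Section 4.4). Rescaling $\ell$ shows that the supremum of J over these functions is at least $I(F)$. Extend such an $\ell$ periodically with period $2\pi q$, for a large integer q. The Fejér means of the extension converge uniformly together with their derivatives. As $q\to\infty$, the extension and its derivative converge boundedly to $\ell$ and $\ell'$. Thus $J^*=I(F)$, which is positive.

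For large k we therefore have $\lambda_F=\theta_F^\top\gamma_F$ and $\mathbb E\varphi_F'(\varepsilon_1)=1$. The definition of $\theta_F$ gives $\mathrm{Var}\,\varphi_F(\varepsilon_1)\le1/\lambda_F$. When $I(F)<\infty$, (17) gives the matching lower bound $1/I(F)$.

(b) The inverse matrix in the definition of $\theta_G$ has norm at most k, and $\lambda_G\ge1/k$. By the resolvent identity, $\lambda_G$ and $\theta_G/\lambda_G$ are Lipschitz functions of the G-means of $\Phi$, $\Phi\Phi^\top$ and $\Phi'$, with constant $k^C$.

Each entry of these three functions is bounded by k and has Lipschitz constant at most $k^2$. Its average over the $\varepsilon_i$, $i\in A_r$, differs from its F-mean by at most $k|A_r|^{-1/2}\le2k\sqrt h$ in $L^1$. Here we used $|A_r|h\ge\mathrm{tr}\,S_r\ge1/4$. By (10), replacing $\varepsilon_i$ by $\varepsilon_i-x_i^\top\tilde u_r$ changes the average by at most $k^3\sqrt h$ in $L^1$. There are $O(k^2)$ entries, and $u_r=\tilde u_r$ with probability tending to one. □

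**Proof of Theorem 2.** Take $|c|=1$ and consider $\hat\beta_{123}$. By Lemma 2 we may replace $u_1,u_2$ by $\tilde u_1,\tilde u_2$, both in (9) and in the first term of (6). Then (10) gives

$$\mathbb Et_{ij}^2\le4k^2h. \tag{18}$$

Put $N=|A_3|$ and $a_i=c^\top S_3^{-1}(x_i-\bar x_3)$. In the following sums, i and j range over $A_3$. We have $\sum a_i=0$ and $\sum a_i^2=c^\top S_3^{-1}c\le4$. Hence

$$\frac1N\sum_{i,j}(a_i-a_j)^2\le8,\qquad\frac1N\sum_{i,j}(a_i-a_j)\,t_{ij}=c^\top\tilde u_2. \tag{19}$$

In the second identity, the terms in $\tilde u_1$ cancel by antisymmetry.

Let $\Psi$ be as in the proof of Theorem 1, and let $\tau=\int\hat\varphi_1'\,dF=-\Psi'(0)$. Define

$$g(t)=\Psi(t)-\Psi(0)+\tau t,\qquad H(e,t)=\hat\varphi_1(e-t)-\hat\varphi_1(e)-\Psi(t)+\Psi(0).$$

Then $\hat\varphi_1(\varepsilon_i-t)=\hat\varphi_1(\varepsilon_i)-\tau t+H(\varepsilon_i,t)+g(t)$. By (6) and (19), with probability tending to one,

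$$c^\top(\hat\beta_{123}-\beta)=\sum_ia_i\varphi_F(\varepsilon_i)+R_1+R_2+R_3+R_4,$$

where

$$R_1=\sum_ia_i(\hat\varphi_1-\varphi_F)(\varepsilon_i),\qquad R_2=(1-\tau)\,c^\top\tilde u_2,$$

$$R_3=\frac1N\sum_{i,j}(a_i-a_j)H(\varepsilon_i,t_{ij}),\qquad R_4=\frac1N\sum_{i,j}(a_i-a_j)g(t_{ij}).$$

We show that all four remainders are negligible.

Given the data in $A_1$, the term $R_1$ has mean zero because $\sum a_i=0$. Its conditional variance is at most $4\|\hat\varphi_1-\varphi_F\|_\infty^2$. So $R_1$ is negligible by Lemma 4(b).

Lemma 4 also shows that $1-\tau$ is negligible. Since $c^\top\tilde u_2=O_P(k)$ by (10), $R_2$ is negligible.

Given the data in $A_1\cup A_2$, the term $R_3$ is a sum over i of independent centered variables. By (5), $\int H(e,t)^2\,dF(e)\le k^{12}t^2$. The Cauchy-Schwarz inequality in j, together with (18) and (19), gives

$$\mathbb ER_3^2\le\frac{k^{12}}N\sum_{i,j}(a_i-a_j)^2\,\mathbb Et_{ij}^2\le32k^{14}h.$$

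For $R_4$, condition on the data in $A_1$. Apply Lemma 3 to $\tilde u_2$ with $e=(i,j)$ and

$$\nu=1/N,\quad a_e=a_i-a_j,\quad v_e=\tfrac12(x_i+x_j)^\top\tilde u_1,\quad\zeta_e=\tfrac12(x_i-x_j),\quad B=k^6.$$

Its hypotheses hold by (5), (19) and the identity $\nu\sum\zeta_e\zeta_e^\top=S_3/2$. The function Q is odd, because exchanging i and j preserves $v_e$ and reverses both $a_e$ and $\zeta_e$. Since $\mathbb Ev_e^2\le k^2h$, we get $\mathbb ER_4^2\le Ck^{18}h$.

Averaging over the three cyclic versions proves (7). By (2), the weights satisfy

$$\sum_iw_i=0,\qquad\sum_iw_i^2=\frac19\sum_{r=1}^3c^\top S_r^{-1}c\to1,\qquad\max_i|w_i|\le C\sqrt h.$$

So the leading term in (7) equals $\sum_iw_i\{\varphi_F(\varepsilon_i)-\mathbb E\varphi_F(\varepsilon_i)\}$. Its summands are independent and bounded by $Ck^6\sqrt h\to0$. Its variance tends to $1/I(F)$ by Lemma 4(a). Lindeberg's theorem gives (8) when $I(F)<\infty$, and Chebyshev's inequality gives it when $I(F)=\infty$. The assertion about $\hat\lambda_1$ follows from Lemma 4. □

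**Proof of Theorem 3.** *Case 1.* Take $S=I_p$. For $f(e)=\frac12e^{-|e|}$ we have $I(F)=1$ and

$$\int\sqrt{f(e)f(e-t)}\,de=(1+|t|/2)e^{-|t|/2}=\exp\{-t^2/8+D(t)\},$$

where $D(t)=\log(1+|t|/2)-|t|/2+t^2/8$. The function D vanishes at zero and is strictly increasing in $|t|$.

Let $c=x_{i_0}/\sqrt h$, where $|x_{i_0}|^2=h$. Then $\sum_i(x_i^\top c)^2=1$ and $x_{i_0}^\top c=\sqrt h$. So the Hellinger affinity between the laws of the data at $\beta=0$ and at $\beta=c$ is at least $\exp\{-1/8+D(\sqrt h)\}$.

By equivariance and (8), the estimator of $c^\top\beta$ converges to $\mathcal N(0,1)$ under the first law and to $\mathcal N(1,1)$ under the second. Fix a finite partition of the line into intervals. The affinity cannot decrease when the data are replaced by the interval containing the estimate. Let $n\to\infty$ and then refine the partition. The upper limit of the affinity is then at most that of the two normal laws, which is $e^{-1/8}$. Hence $D(\sqrt h)\to0$, and so $h\to0$.

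*Case 2.* Let there be $G=p+1$ groups of size m, so that $h=1/m-1/n$. By hypothesis $(\log G)/m$ is unbounded. Choose a subsequence, indexed by $l\ge1$, with $\log G_l\ge lm_l$. Put

$$F=\sum_{l\ge1}2^{-l}\,\mathcal N(0,l^2G_l^2).$$

Convexity of Fisher information gives $I(F)\le1$. Consider the contrast of the group means with coefficients $G-1,-1,\dots,-1$. It has $\sigma_n(c)\le G/\sqrt m$.

Label each error by its mixture component. In the l-th layout, the probability that no group has all its labels equal to l is

$$(1-2^{-lm_l})^{G_l}\le\exp\{-(e/2)^l\}\to0.$$

Condition on labels for which such a group exists, and take the first such group. Its mean error is $\mathcal N(0,l^2G_l^2/m_l)$. This mean is independent of the deviations within the group and of all the other errors.

By equivariance, the estimation error equals this mean error times a coefficient of absolute value at least one, plus an independent term. For each fixed $t>0$, the conditional probability that the estimation error is at most $t\sigma_n(c)$ in absolute value is therefore at most $t/l$. This tends to zero. □
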